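# The thermodynamic cost of convexity in learning a rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuron that learns a rule from a teacher produces entropy. We ask how much of this cost arises because the usual learning algorithms descend a convex loss. We consider Langevin weights that start in equilibrium in a harmonic potential and then relax under a time-independent, sample-averaged learning force. For Gaussian inputs and in the thermodynamic limit, we find the least entropy production per weight that yields a final generalisation error $\epsilon$. For small $\epsilon$, it grows as $\epsilon^{-2/3}$ among all convex landscapes. Among convex losses of the stability of a single example, it grows as $\epsilon^{-4/3}$, and it suffices to combine Hebb's rule with a Perceptron term with a margin. Hebbian, Perceptron and AdaTron learning have exponents $2$, $2$ and $3$, whereas non-convex losses come arbitrarily close to the reversible cost, which grows as $\ln(1/\epsilon)$. For any limiting error between $0$ and $1/2$, the efficiency of convex learning stays below $2/\pi^2$ at all times. This constant is sharp, and it is half the corresponding constant for non-convex losses.

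## I. Introduction

A system that learns must move its internal degrees of freedom from a state that is independent of its environment to one that predicts it. In contact with a heat bath, this motion produces entropy. One part pays for the acquired information. The rest is lost, and its size depends on the learning algorithm.

Goldt and Seifert introduced this accounting for neural networks [1,2]. In Ref. [2], a neuron with $N$ weights learns a linearly separable rule. They showed, for $N=1$ and $N\to\infty$, that the information gained about the label of a new input is at most the entropy produced per weight. The ratio of the two is an efficiency. When they switched on Hebbian, Perceptron or AdaTron learning suddenly in a large network, they found a maximal efficiency of about $0.2$ in all three cases. They left the design of an optimal algorithm open.

Later work has sharpened the second law for learning subsystems [3], bounded the dissipation of training by the distance that the weights travel [4,5], and limited the rate at which they acquire information [6]. There is also a general bound on the entropy produced during relaxation [7]. These results do not give the cost of reaching a prescribed accuracy. Distance bounds in particular cannot force a cost that diverges with the accuracy, since a student can align with its teacher by shrinking its weights and then taking a tiny step. The classical optimisation of learning algorithms [8] counts examples instead of entropy.

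The three algorithms of Ref. [2] share a property that enters none of these bounds: each descends a *convex* loss. In this paper, we ask what convexity costs. We keep the sudden onset of learning and average the learning force over the samples. For Gaussian inputs and large $N$, we obtain the exact minimal cost of every final error for three classes of learners. Convexity turns a logarithmic cost into a power law, and it lowers the best efficiency from $4/\pi^2$ to $2/\pi^2\simeq0.203$. We also identify the optimal algorithm in a class that contains the three standard ones, and it improves on their exponents.

Our lower bounds build on two mathematical results, Chen's Gaussian convexity theorem [9] and the dimensional transport inequality of Bolley, Gentil and Guillin [10].

Sections II and III define the model. Section IV gives a bound for networks of any size, and Sec. V computes the cost of the standard algorithms. We derive the sharp bound for convex learning in Sec. VI, construct optimal algorithms in Sec. VII and conclude in Sec. VIII. The proofs are in the appendices.

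## II. Teacher, student and their labels

The teacher $T\in\mathbb R^N$ and the inputs $\xi\in\mathbb R^N$ have independent standard normal components. The true label of an input is $\sigma_T=\operatorname{sgn}(T\cdot\xi)$, and a student with weights $w$ predicts $\sigma=\operatorname{sgn}(w\cdot\xi)$. Reference [2] uses binary inputs and treats the fields $T\cdot\xi$ and $w\cdot\xi$ as Gaussian for large $N$. With our inputs, that step is exact.

The generalisation error $\epsilon$ is the probability that $\sigma\ne\sigma_T$ for a new input. It equals the mean angle between $w$ and $T$ divided by $\pi$. The information learnt is

$$I(\sigma_T:\sigma)=\ln2-S(\epsilon),$$

where $S(\epsilon)$ is the binary entropy.

By the *thermodynamic limit* we mean $N\to\infty$ with $\pi\epsilon\to\vartheta$, where $0<\vartheta<\pi/2$. Students whose information vanishes as $N\to\infty$ are thus excluded. For statements about the final state, the limit $t\to\infty$ is taken first.

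## III. Dynamics

The weights start in equilibrium in a harmonic potential. We choose units in which its stiffness, the temperature and the mobility equal one, so that the initial distribution $p_0$ is standard normal. At $t=0$, a landscape $U$ is switched on and then held fixed:

$$\dot w=-\nabla V(w)+\zeta,\qquad V(w)=\tfrac12|w|^2+U(w),\tag{1}$$

with $\langle\zeta_n(t)\zeta_m(t')\rangle=2\delta_{nm}\delta(t-t')$. The landscape depends on frozen variables $\Omega$, which include the teacher and any training set and are independent of $w(0)$ and $\zeta$. At fixed $\Omega$, the distribution $p_t$ of the weights relaxes to $p_{\rm eq}\propto e^{-V}$. We assume that the mean energies, second moments and entropies below are finite.

A *local rule* is a landscape of the form

$$U(w)=N\langle\ell(z)\rangle_\xi,\qquad z\equiv\sigma_T\,w\cdot\xi/\sqrt N.\tag{2}$$

Here $z$ is the stability of an example, and the loss $\ell$ is continuous, polynomially bounded and independent of $N$. The resulting force, $\sqrt N\langle\xi\sigma_T\mathcal F(z)\rangle_\xi$ with $\mathcal F=-\ell'$, is the sample average of the learning force of Ref. [2].

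We call a local rule *monotone* if $\ell$ is convex, so that $\mathcal F$ does not increase with the stability. With learning rate $\nu$, Hebbian, Perceptron and AdaTron learning are the monotone rules

$$\mathcal F=\nu,\qquad\mathcal F=\nu\,\mathbf 1[z<0],\qquad\mathcal F=\nu|z|\,\mathbf 1[z<0].$$

A *convex landscape* is any convex $U:\mathbb R^N\to\mathbb R$, with arbitrary dependence on $N$ and $\Omega$. This class contains the monotone rules. It also contains batch learning from a finite training set with any convex loss and regulariser.

Following Ref. [2], we define the cost per weight and the efficiency as

$$c\equiv\frac1N\Big[\sum_n\Delta S(w_n)+\Delta Q\Big],\qquad\eta\equiv\frac{I(\sigma_T:\sigma)}{c}.\tag{3}$$

Here $\Delta S(w_n)$ is the change in the entropy of the marginal distribution of $w_n$, and $\Delta Q=\langle V\rangle_0-\langle V\rangle_t$ is the heat. For the dynamics (1), heat and excess heat coincide, so $\eta$ represents both efficiencies of Ref. [2]. Presenting single samples at a finite rate would add sample noise and housekeeping heat. Our model contains neither.

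Subadditivity of the entropy splits the cost into information and waste,

$$Nc\ge\Delta S(w)+\Delta Q=I(\Omega:w)+\langle\Sigma\rangle_\Omega.\tag{4}$$

The waste is the entropy production at fixed $\Omega$,

$$\Sigma=D(p_0\|p_{\rm eq})-D(p_t\|p_{\rm eq})\ge0,$$

where $D$ is the Kullback–Leibler divergence. Dropping it gives, for any landscape in the thermodynamic limit,

$$\liminf c\ge c_{\rm rev}(\vartheta)\equiv-\ln\sin\vartheta.\tag{5}$$

This reversible cost underlies the bound of Ref. [2]; Appendix A derives it in our setting.

## IV. A first bound for convex learning

For every $N$ and every convex landscape, the final state obeys

$$N\,I(\sigma_T:\sigma)\le I(\Omega:w)\le\tfrac12Nc,\qquad\text{and hence}\qquad\eta\le\tfrac12.\tag{6}$$

The proof, given in Appendix A, shows that a convex learner wastes at least as much as it stores. It applies to binary inputs as well as Gaussian ones. The left inequality in (6) needs no convexity and holds at all times, so that $\eta\le1$ for every finite $N$.

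## V. Cost of different learning algorithms

Let $w_\perp$ be the part of $w$ orthogonal to $\hat T=T/|T|$, and set

$$a=w\cdot\hat T/\sqrt N,\qquad b=|w_\perp|/\sqrt N,\qquad r=\sqrt{a^2+b^2}.$$

The stability is distributed as $z=a|x|+bg$, with independent standard normal variables $x$ and $g$. A local rule therefore has the form $U=Nu(a,b)$. Its final state is governed by the free energy

$$f(a,b)=u(a,b)+\tfrac12r^2-\ln b,\tag{7}$$

as in the high-temperature theory of learning [11].

For a monotone rule, $f$ is strictly convex and has a unique minimiser $(a,b)=(r\cos\vartheta,r\sin\vartheta)$. We show in Appendix B that the final cost converges to

$$c=c_{\rm rev}(\vartheta)+f(0,1)-f(a,b)=\ln r+\tfrac12(1-r^2)+u(0,1)-u(a,b).\tag{8}$$

Eliminating the learning rate in favour of $\vartheta$ gives

$$
\begin{aligned}
c_{\rm Hebb}&=c_{\rm rev}(\vartheta)+\tfrac12\cot^2\vartheta,\\
c_{\rm Perc}&=\ln r+\frac{r^2-1}{2}+\frac{\cos\vartheta}{r\sin^2\vartheta},&r^2&=\frac1{1+\cos\vartheta},\\
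c_{\rm Ada}&=\ln r+\frac{\pi}{4(\tan\vartheta-\vartheta)},&r^2&=\frac{\sin\vartheta-\vartheta\cos\vartheta}{\sin^3\vartheta}.
\end{aligned}\tag{9}
$$

Table I compares these costs with the optima derived below.

| Learner | Cost as $\vartheta=\pi\epsilon\to0$ |
|---|---|
| AdaTron | $\frac{3\pi}4\,\vartheta^{-3}$ |
| Perceptron | $\sqrt2\,\vartheta^{-2}$ |
| Hebbian | $\frac12\,\vartheta^{-2}$ |
| Infimum over monotone rules | $3\cdot2^{-5/3}\,\vartheta^{-4/3}$ |
| Minimum over convex landscapes | $\frac32\,\vartheta^{-2/3}$ |
| Infimum over all local rules | $\ln(1/\vartheta)$ |

*Table I. Final cost per weight for the dynamics (1) in the thermodynamic limit.*

Reference [2] evaluates the excess heat with a Gaussian stationary distribution, of mean $aT$ and variance $b^2$ per weight. Whatever the algorithm, this ansatz gives the final cost

$$\ln r+\frac{1+a^2-b^2}{2b^2}=c_{\rm Hebb}(\vartheta)+\Big(\ln b+\frac1{2b^2}-\frac12\Big)\ge c_{\rm Hebb}(\vartheta).$$

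Within the ansatz, then, nothing improves on the Hebbian curve, whose efficiency approaches $2/\pi^2$ as $\vartheta\to\pi/2$. The excess heat, however, probes the stationary distribution at the *initial* weights, far in its tail, where it is generally not Gaussian. Whether $0.2$ is a true limit therefore requires a separate argument.

## VI. Convex learning in large networks and a second bound

Define

$$d(\vartheta)\equiv\min_{0<b\le1}\Big[\frac{b^2}{2\sin^2\vartheta}+\frac1b-b+\ln b-\frac12\Big].\tag{10}$$

The minimiser $b_*$ solves $b^3=(1-b+b^2)\sin^2\vartheta$.

Our first main result is the exact cost of convex learning. *For any sequence of convex landscapes in the thermodynamic limit, the final cost obeys*

$$\liminf c\ge c_{\rm cvx}(\vartheta)\equiv c_{\rm rev}(\vartheta)+d(\vartheta),\tag{11}$$

*and equality is attained for every $\vartheta$.* For small errors, $b_*\simeq\vartheta^{2/3}$ and $c_{\rm cvx}\simeq\frac32\vartheta^{-2/3}$. An optimal landscape is

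$$U(w)=\sqrt N\Big[-b_*\cot\vartheta\;w\cdot\hat T+\big(b_*^{-1}-b_*\big)|w_\perp|\Big].\tag{12}$$

It can be built from the labels, because $\hat T$ is the direction of the Hebbian vector $\langle\sigma_T\xi\rangle_\xi$.

The exponent has a simple origin. A small angle $\vartheta\simeq b/a$ requires a large signal $a$ or small fluctuations $b$. The signal wastes $a^2/2$. Holding the fluctuations at width $b$ takes a force of about $1/b$. In a convex landscape, at least this force acts throughout the compression, which therefore wastes about $1/b$. Balancing the two terms gives $\vartheta^{-2/3}$.

Our second main result limits what can be gained by stopping early. *For any sequence of convex landscapes and observation times in the thermodynamic limit, with $\vartheta$ the limiting angle at those times,*

$$\liminf c\ge c_{\rm rev}(\vartheta)+\tfrac12\max\big\{(\pi/2-\vartheta)^2,\;d(\vartheta)\big\},\tag{13}$$

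*and consequently*

$$\limsup\eta<\frac{2}{\pi^2}.\tag{14}$$

Early stopping thus saves at most a factor of two over (11). The constant in (14) is sharp, since Hebbian learning approaches it as $\nu\to0$. We prove both results in Appendix C.

## VII. Optimal learning algorithms

### A. Monotone rules

The landscape (12) is not a monotone rule, so we next optimise within that class. Our third main result is the following. *In the thermodynamic limit, every monotone rule can be replaced by a rule*

$$\mathcal F(z)=\mu+\lambda\,\mathbf 1[z<\tau],\qquad\lambda\ge0,\quad\mu,\tau\in\mathbb R,\tag{15}$$

*with the same final error and no larger final cost.* This is Hebb's rule plus a Perceptron term with margin $\tau$.

To state the optimal cost, let $\phi$ and $\Phi$ be the standard normal density and distribution function. For given $b$, set $r=b/\sin\vartheta$ and $a=r\cos\vartheta$, and define

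$$q(\tau)=\frac2r\,\phi\Big(\frac\tau r\Big)\Phi\Big(\frac{a\tau}{br}\Big),\qquad n(\tau)=\langle(\tau-g)_+\rangle-\tau\int_{-\infty}^\tau q(z)\,dz.\tag{16}$$

Here $q$ is the density of the stability and $y_+=\max\{y,0\}$. The infimum of the final cost over all monotone rules with angle $\vartheta$ is

$$c_{\rm mon}(\vartheta)=\inf_{0<b\le1,\;\tau\in\mathbb R}\Big[\ln r+\frac{r^2-1}2+\Big(\frac1{b^2}-1\Big)\frac{n(\tau)}{q(\tau)}\Big],\tag{17}$$

and

$$c_{\rm mon}(\vartheta)\simeq3\cdot2^{-5/3}\,\vartheta^{-4/3}\qquad\text{as }\vartheta\to0.\tag{18}$$

The proof is in Appendix D. The combination has a smaller exponent than either ingredient because the two terms do different jobs. The Hebbian term builds up the signal and leaves the fluctuations unchanged. The Perceptron term compresses the fluctuations, but on its own it never lets $r$ exceed one.

### B. Beyond convexity

Without convexity, the waste can be made arbitrarily small even though learning starts abruptly. *For every $\vartheta\in(0,\pi/2)$ and $\delta>0$, there is a local rule with a polynomial loss whose final state satisfies*

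$$|\pi\epsilon-\vartheta|\le\delta,\qquad c\le c_{\rm rev}(\vartheta)+\delta\tag{19}$$

*for all large $N$.* In the construction of Appendix E, the energy gained by turning towards the teacher only slightly exceeds the entropy lost. The driving force must therefore grow as learning proceeds, which convexity forbids.

The ratio $I(\sigma_T:\sigma)/c_{\rm rev}$ tends to $4/\pi^2$ as $\vartheta\to\pi/2$, as noted in Ref. [2], and never exceeds this value (Appendix C). By (5) and (19), the supremum of the efficiency over all landscapes in the thermodynamic limit is therefore $4/\pi^2$, exactly twice the convex value.

## VIII. Concluding perspectives

We have determined the cost of learning a rule by relaxation in a fixed landscape, for large networks with Gaussian inputs. A convex landscape has no spurious minima, but it makes the cost of accuracy grow as a power instead of a logarithm, and it halves the best efficiency. Part of the cost of the standard algorithms is nevertheless avoidable, since adding two of them, with a small margin, lowers the exponent from $2$ to $4/3$.

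Several questions remain. Our bounds do not cover time-dependent learning rates or the sample noise of online learning at a finite rate. In the latter case, the excess heat depends on the large deviations of a non-equilibrium steady state. We have not transferred the large-$N$ results to binary inputs, and we do not know whether early stopping can actually improve on (11). Finally, we have not bounded the relaxation time of the non-convex rules. It would be interesting to know how it grows as their waste tends to zero.

## Appendices

Appendix A proves (5) and (6), and Appendix B derives (8) and (9). Appendix C contains the proof of the bounds for convex landscapes. Appendices D and E treat the optimal algorithms.

### Appendix A: Derivation of inequalities (5) and (6)

For independent $T$ and $w$, the angle $\alpha$ between them has density $\sin^{N-2}\alpha/Z_N$ on $[0,\pi]$, where $Z_N$ is of order $N^{-1/2}$. By data processing, $I(T:w)$ is at least the divergence of the true distribution of $\alpha$ from this one. The entropy of $\alpha$ is at most $\ln\pi$, and $-\ln\sin\alpha$ is convex. Hence, for $N\ge2$,

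$$I(\Omega:w)\ge I(T:w)\ge(N-2)\,c_{\rm rev}(\pi\epsilon)-\ln(\pi/Z_N).\tag{A1}$$

Together with (4), this gives (5).

For the left inequality of (6), we use the entropic Brascamp–Lieb inequality [12]. Let $e$ be a random unit vector with $N\langle ee^{\mathsf T}\rangle$ equal to the identity. Then any distribution $P$ on $\mathbb R^N$, with marginal $P_e$ along $e$, obeys

$$N\langle D(P_e\|\phi)\rangle_e\le D(P\|p_0).$$

The condition holds for $e=\xi/|\xi|$ with either input distribution. Take $P$ to be the distribution of $T$ given $w$ and average over $w$. If $\epsilon_\xi$ denotes the error on a fixed input, we obtain

$$I(T:w)\ge N\langle I(T\cdot\xi:w)\rangle_\xi\ge N\langle\ln2-S(\epsilon_\xi)\rangle_\xi\ge N[\ln2-S(\epsilon)].$$

The last two steps use data processing with Fano's inequality, and the concavity of $S$.

For the right inequality, let

$$\Psi(\kappa)=\kappa^{-1}\ln\langle e^{\kappa U}\rangle_0,\qquad\Psi(0)=\langle U\rangle_0.$$

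Chen's theorem [9, Theorem 1] states that $\Psi$ is convex if $U$ is convex and has all exponential moments. Approximating $U$ from below by convex Lipschitz functions removes the moment condition on $\kappa\le0$. Direct differentiation and convexity now give

$$D(p_{\rm eq}\|p_0)=\Psi'(-1)\le\Psi(0)-\Psi(-1)=D(p_0\|p_{\rm eq})=\Sigma.$$

Since $I(\Omega:w)\le\langle D(p_{\rm eq}\|p_0)\rangle_\Omega$, Eq. (4) yields $Nc\ge2I(\Omega:w)$.

### Appendix B: The final state in the thermodynamic limit

Let $U=Nu(a,b)$, where $u$ is continuous, polynomially bounded and at least $-C(1+r)$ for some constant $C$. The equilibrium density of $(a,b)$ is proportional to $b^{N-2}e^{-N(u+r^2/2)}$. By Laplace's method, it concentrates on the minimisers of $f$, with all moments bounded. The initial distribution concentrates on $(0,1)$.

A Gaussian has the largest entropy for a given second moment, so

$$c\le\tfrac12\ln\langle r^2\rangle_{\rm eq}+u(0,1)+\tfrac12-\langle u+\tfrac12r^2\rangle_{\rm eq}+o(1).\tag{B1}$$

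If the minimiser is unique, the right-hand side converges to (8). Laplace's method also gives

$$\frac\Sigma N=\langle u\rangle_0+\frac1N\ln\langle e^{-Nu}\rangle_0\to f(0,1)-\min f.$$

Equations (4) and (A1) then supply the matching lower bound, which proves (8).

For the three standard algorithms, the Gaussian averages in polar coordinates are

$$u_{\rm Hebb}=-\nu\sqrt{\frac2\pi}\,r\cos\vartheta,\qquad u_{\rm Perc}=\frac{\nu r(1-\cos\vartheta)}{\sqrt{2\pi}},\qquad u_{\rm Ada}=\frac{\nu r^2(\vartheta-\sin\vartheta\cos\vartheta)}{2\pi}.$$

The minimiser of $f$ obeys $r\partial_ru=1-r^2$ and $\partial_\vartheta u=\cot\vartheta$. Solving these equations for $r$ and $\nu$ and inserting the result into (8) gives (9).

### Appendix C: Derivation of inequalities (11), (13) and (14)

#### 1. Entropy production at fixed $\Omega$

Write $F(p)=D(p\|p_{\rm eq})$. We use two standard consequences of the convexity of $U$.

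First, $p_t$ is the gradient flow of $F$ in the quadratic Wasserstein metric [13, Theorem 2.4.15 and Sec. 11.2]. Its speed $v(t)$ equals the slope of $F$ at $p_t$, the entropy production is $\Sigma=\int_0^tv^2\,dt'$, and $e^tv(t)$ does not increase.

Second, every 1-Lipschitz function of $w$ has variance at most one under $p_t$. Indeed, its variance given $w(0)$ is at most $1-e^{-2t}$, and its conditional mean is an $e^{-t}$-Lipschitz function of the Gaussian vector $w(0)$ [14, Theorem 4.7.2]. The conditional mean therefore has variance at most $e^{-2t}$. The statement extends to non-smooth $U$ by approximation [15].

Let $W$ be the Wasserstein distance between $p_t$ and $p_0$, and define

$$Ns=S(p_0)-S(p_t),\qquad h(s)=e^s-1-s.$$

The dimensional inequality of Ref. [10, Theorem 2.3] reads

$$\Sigma\ge\tfrac12W^2+Nh(s)-Wv(t).\tag{C1}$$

We recall a proof that needs no smoothness of $U$. Let $M$ be the optimal map from $p_t$ to $p_0$, and let $m_j>0$ be the eigenvalues of its Jacobian. Let $p^\kappa$ be the image of $p_t$ under $(1-\kappa)w+\kappa M(w)$. McCann's change of variables [16] gives $Ns=\langle\sum_j\ln m_j\rangle_t$ and

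$$S(p^\kappa)-S(p_t)=\Big\langle\sum_j\ln(1-\kappa+\kappa m_j)\Big\rangle_t\ge N\ln(1-\kappa+\kappa e^s).$$

The inequality holds because $y\mapsto\ln(1-\kappa+\kappa e^y)$ is convex. Strong convexity of $V$ gives

$$\langle V\rangle_{p^\kappa}-\langle V\rangle_t\le\kappa\big(\langle V\rangle_0-\langle V\rangle_t\big)-\tfrac12\kappa(1-\kappa)W^2.$$

By the definition of the slope, $F(p^\kappa)-F(p_t)\ge-\kappa Wv(t)-o(\kappa)$. We combine these three inequalities, divide by $\kappa$ and let $\kappa\to0$. Since $\Sigma=\langle V\rangle_0-\langle V\rangle_t-Ns$, this proves (C1). In the final state, $v=0$.

At finite times, we cancel the last term of (C1) with a second inequality. Because $e^tv(t)$ does not increase,

$$v(t')\ge v(t)+\int_{t'}^tv\,dt''\qquad\text{for }t'\le t.$$

Multiply by $v(t')$ and integrate over $t'$. With the path length $L=\int_0^tv\,dt'\ge W$, the result is

$$\Sigma\ge\tfrac12L^2+Lv(t)\ge\tfrac12W^2+Wv(t).\tag{C2}$$

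The mean of (C1) and (C2) is $\Sigma\ge\frac12W^2+\frac12Nh(s)$.

Now let $\bar w=\langle w\rangle_t$ and define

$$NA^2=|\bar w|^2,\qquad NB^2=\langle|w-\bar w|^2\rangle_t,\qquad\Theta=\arctan(B/A)\in(0,\pi/2].$$

The variance bound gives $B\le1$. Separating the mean and applying the Cauchy–Schwarz inequality gives $W^2\ge N[A^2+(1-B)^2]$. The Gaussian entropy bound gives $s\ge-\ln B\ge0$, and $h$ increases on this range. Therefore

$$\frac\Sigma N\ge\frac{B^2}{2\sin^2\Theta}-B+\frac12+\chi\,h(-\ln B),\tag{C3}$$

with $\chi=1$ in the final state and $\chi=1/2$ at all times. Comparing with (10), we find $\Sigma/N\ge\chi\,d(\Theta)$.

For $\chi=1/2$, a second estimate is available. For $y\ge0$ we have $h(y)/2\ge y^2/4\ge(1-e^{-y/2})^2$, so

$$\frac\Sigma N\ge\frac{B^2}{2\sin^2\Theta}-2\sqrt B+\frac32\ge\frac32\big(1-\sin^{2/3}\Theta\big)\ge\frac12\Big(\frac\pi2-\Theta\Big)^2.\tag{C4}$$

The middle step is the arithmetic–geometric mean inequality for $B^2/\sin^2\Theta$ and three copies of $\sin^{2/3}\Theta$. For the last step, put $\psi=\pi/2-\Theta$. The function $\frac32(1-\cos^{2/3}\psi)$ and its derivative vanish at $\psi=0$, and its second derivative is $\frac23\cos^{2/3}\psi+\frac13\cos^{-4/3}\psi\ge1$.

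#### 2. From the moments to the generalisation error

We may restrict attention to a subsequence on which $c$ is bounded. We claim that

$$\limsup\langle\Theta\rangle_\Omega\le\vartheta.\tag{C5}$$

At fixed $\Omega$, the variables $a$ and $b$ are $N^{-1/2}$-Lipschitz functions of $w$, so their variances are at most $1/N$. Moreover, $\langle a\rangle_t\le A$ and $\langle b^2\rangle_t\ge B^2-1/N$, whence $\langle b\rangle_t\ge B-\sqrt{2/N}$. By Chebyshev's inequality,

$$a\le A+N^{-1/4}\qquad\text{and}\qquad b\ge B-3N^{-1/4}$$

with probability at least $1-2N^{-1/2}$. For fixed $\delta\in(0,1)$, the mean angle between $w$ and $T$ is therefore at least $\Theta-o(1)$, uniformly over all $\Omega$ with $B\ge\delta$. By (4), (C3) and Markov's inequality, the event $B<\delta$ has probability at most $2c/h(-\ln\delta)$. Letting $N\to\infty$ and then $\delta\to0$ proves (C5).

The function $d$ is continuous and decreasing. It is also convex. To see this, substitute $b=e^{-y}$ in (10), which turns the bracket into

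$$\tfrac12e^{2[c_{\rm rev}(\vartheta)-y]}+2\sinh y-y-\tfrac12.$$

This expression is jointly convex in $\vartheta$ and $y\ge0$, so its minimum over $y$ is convex in $\vartheta$. The function $(\pi/2-\vartheta)^2$ is likewise convex and decreasing.

We can thus average the bounds on $\Sigma$ over $\Omega$ using Jensen's inequality and (C5). Inserting the result and (A1) into (4) proves (11) and (13).

The landscape (12) is convex because $b_*\le1$. It has $u=-a_*a+(b_*^{-1}-b_*)b$ with $a_*=b_*\cot\vartheta$. The unique minimiser of $f$ is $(a_*,b_*)$, and substitution gives $f(0,1)-f(a_*,b_*)=d(\vartheta)$. By (8), equality holds in (11).

#### 3. The efficiency

Put $m=1-2\vartheta/\pi\in(0,1)$. The Taylor series of the binary entropy and the product formula for the cosine give

$$I(\sigma_T:\sigma)\to\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)},\qquad c_{\rm rev}=\sum_{j\ge1}\frac{\gamma_jm^{2j}}j,\qquad\gamma_j=\sum_{k\text{ odd}}k^{-2j}.$$

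Here $\gamma_1=\pi^2/8$, while $\gamma_j>1>\pi^2/[4(2j-1)]$ for $j\ge2$. Also, $\frac12(\pi/2-\vartheta)^2=\pi^2m^2/8$. Comparing coefficients shows that, in the limit,

$$\frac{\pi^2}4I(\sigma_T:\sigma)<c_{\rm rev},\qquad\frac{\pi^2}2I(\sigma_T:\sigma)<c_{\rm rev}+\frac12\Big(\frac\pi2-\vartheta\Big)^2.$$

The second inequality and (13) imply (14). The first was used in Sec. VII B.

### Appendix D: The optimal monotone rule

Let $\ell$ be convex, and let the non-negative measure $\Lambda$ be its second derivative. Gaussian integration by parts gives $\partial_bu=b\int q\,d\Lambda$. The minimiser of $f$ is thus characterised by

$$a=\langle|x|\mathcal F(z)\rangle,\qquad\int q\,d\Lambda=\frac1{b^2}-1.\tag{D1}$$

In particular, $b\le1$. Stationarity in the radial direction reads $\langle z\ell'(z)\rangle=1-r^2$, so (8) becomes

$$c=\ln r+\frac{r^2-1}2+\big[\langle\ell(g)\rangle-\langle\ell(z)-z\ell'(z)\rangle\big].$$

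At fixed $(a,b)$, the bracket is linear in $\ell$. It vanishes for affine $\ell$ and equals $n(\tau)$ for the hinge $\ell(z)=(\tau-z)_+$.

Up to an affine function, $\ell$ is the $\Lambda$-integral of $(\tau-z)_+$ over $\tau\le0$ and of $(z-\tau)_+$ over $\tau>0$. The two kinds of hinge also differ by an affine function, and polynomial growth allows us to exchange the integrals. Hence

$$c=\ln r+\frac{r^2-1}2+\int n\,d\Lambda.\tag{D2}$$

If $b=1$, then $\Lambda=0$ and the rule is Hebbian. Otherwise, (D1) shows that the integral is $b^{-2}-1$ times a weighted average of $n/q$. Some $\tau$ has $n(\tau)/q(\tau)$ no larger than this average.

Conversely, fix any $a>0$, $b\in(0,1]$ and $\tau$. In the rule (15), choose $\lambda=(b^{-2}-1)/q(\tau)$, which satisfies the second condition in (D1). Then choose $\mu$ to satisfy the first. By strict convexity, $(a,b)$ is the minimiser of $f$, and the cost is the bracket in (17). This proves both the replacement statement and (17).

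To obtain (18), we show that $n>0$ and that

$$n(\tau)/q(\tau)\ge r/2\qquad\text{whenever }b\le1/2.\tag{D3}$$

For $\tau\ge0$, put $y=\tau/r$. Since $z\ge ax+bg$, the probability of $z<\tau$ is at most $\Phi(y)$. In addition,

$$\langle(\tau-g)_+\rangle\ge\langle(\tau-g)\mathbf 1[g<y]\rangle=\tau\Phi(y)+\phi(y).$$

Thus $n\ge\phi(y)$, while $q\le2\phi(y)/r$.

For $\tau=-y<0$, Jensen's inequality gives

$$n\ge\phi(y)\int_0^\infty k\,e^{-k^2/2}e^{-ky}\,dk\ge\phi(y)\,e^{-y\sqrt{\pi/2}}.$$

The bound $\Phi(-k)\le\frac12e^{-k^2/2}$ for $k\ge0$ gives $q\le\phi(y/b)/r$. If $b\le1/2$, it follows that

$$n/q\ge r\exp\big(\tfrac32y^2-y\sqrt{\pi/2}\big)\ge re^{-\pi/12}>r/2,$$

which completes the proof of (D3).

For $b>1/2$, the bracket in (17) is at least of order $\vartheta^{-2}$, because $r>1/(2\sin\vartheta)$. For $b\le1/2$, we use (D3) and $\ln r\ge1-1/r$ to bound it below by

$$\frac{r^2-r+1}2+\frac1r\Big(\frac1{2\sin^2\vartheta}-1\Big).$$

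As $\vartheta\to0$, the minimum of this expression over $r>0$ is asymptotic to $\frac32(2\vartheta^2)^{-2/3}$.

For the matching upper bound, take $r=(2\vartheta^2)^{-1/3}$ and $\tau=\sqrt b$. Then $b\to0$, $\tau\to0$ and $\tau/b\to\infty$, so that $n\to\phi(0)$ and $rq\to2\phi(0)$. The bracket is asymptotic to $r^2/2+1/(2r\vartheta^2)=\frac32(2\vartheta^2)^{-2/3}$. This proves (18).

### Appendix E: Construction of the non-convex rules

On the half circle $r=1$, the Hermite polynomials of odd degree $j$ obey

$$\langle\mathrm{He}_j(z)\rangle=2\phi(0)\,\mathrm{He}_{j-1}(0)\,a^j,$$

and the coefficient is non-zero. For any odd polynomial $P$, there is thus a polynomial loss $\ell_1$ whose average $u_1$ equals $-P(a)$ on $r=1$. Furthermore, $\langle z^{2j}\rangle=(2j-1)!!\,r^{2j}$, so every polynomial in $r^2$ is the average of a polynomial loss. We can therefore realise

$$u=u_1+K(r^{2J}-1)^2,\qquad K\ge1,\qquad4J>\deg\ell_1.$$

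This function is bounded below, so Appendix B applies. On $r=1$,

$$f=\tfrac12+i(a)-P(a),\qquad i(a)\equiv-\tfrac12\ln(1-a^2),$$

and in particular $f(0,1)=1/2$.

For $\kappa>0$, consider the continuous odd function

$$P_0(a)=(1+\kappa)\operatorname{sgn}(a)\min\{i(a),c_{\rm rev}(\vartheta)\}$$

on $[-1,1]$. The difference $P_0-i$ has its unique maximum at $a=\cos\vartheta$, with value $\kappa c_{\rm rev}(\vartheta)$. Choose an odd polynomial $P$ uniformly close to $P_0$. All maximisers of $P-i$ are then as close to $\cos\vartheta$ as we wish, and $\max(P-i)\le2\kappa c_{\rm rev}(\vartheta)$.

Now let $K$ grow. Since $f$ does not decrease with $K$ and $\min f\le1/2$, its minimisers stay in a compact subset of the half plane $b>0$. Their limit points lie on $r=1$ and minimise $f$ there, and $f(0,1)-\min f$ tends to $\max(P-i)$. We can thus fix $K$ so that all minimisers are as close to $(\cos\vartheta,\sin\vartheta)$ as we wish and

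$$f(0,1)-\min f\le3\kappa c_{\rm rev}(\vartheta).$$

At each minimiser, $u+r^2/2=\min f+\ln b$. Equation (B1) therefore bounds $\limsup c$ by $(1+3\kappa)c_{\rm rev}(\vartheta)$ plus an arbitrarily small error, while the angle concentrates arbitrarily close to $\vartheta$. Taking $\kappa$ small proves (19).
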